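# THE TRAVELING-SALESMAN PROBLEM WITH ARBITRARY COSTS AND A RANDOM PAIRING

Claude

*Autonomous unpublished manuscript*

A tour is an assignment that forms a single cycle once the rows of the cost matrix have been paired with its columns. We let the costs be arbitrary and make only the pairing random. In the symmetric version, a tour in a complete graph on $2n$ vertices with arbitrary real weights must contain a uniformly random perfect matching. We find an optimum tour in time $\exp((\log n)^{O(1)})$ with probability $1-o(1)$. For an arbitrary real matrix with randomly permuted columns, the same time suffices with probability at least $1/2-o(1)$. This rises to $1-o(1)$ given a subroutine for the cheapest assignment of prescribed sign, and a known randomized algorithm supplies one for integer entries of at most quasi-polynomial magnitude. For search trees that use the assignment bound, the constant $1/2$ is best possible and polynomial size is impossible.

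HELD AND KARP [12] close their paper on 1-trees by asking why the gap between a problem and its relaxation vanishes for assignments but not for tours. Their answer is that assignments are the common bases of two matroids, whereas tours require a third. We start from the observation that the first two matroids do not depend on which row and which column belong to the same city. Only the third does. How much of the difficulty remains when the costs are chosen by an adversary, but the third matroid is placed at random?

We show that very little remains. Apart from one parity condition in the nonsymmetric case, a quasi-polynomial amount of branching closes the gap, for every cost function and almost every pairing. A simple recursive procedure then finds an optimum tour.

Earlier results on exact solution in the average case make assumptions about the costs. Bellmore and Malone [3] argued that branch-and-bound is fast on random matrices. Lenstra and Rinnooy Kan [15] pointed out that the argument ignores the dependence between nodes of the search. For independent uniform entries, Karp [13] proved that patching is asymptotically optimal, and Frieze and Sorkin [11] obtained an exact solution in time $\exp(n^{1/2+o(1)})$. D'Ambrosio [6] recently obtained polynomial expected time, and reports that an earlier quasi-polynomial claim [2] was withdrawn. These proofs use the randomness of the pairing, but they also rely on the independence and distribution of the entries.

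For the stacker-crane problem with random requests, asymptotically optimal tours are known in Euclidean space [17], and almost surely exact ones on trees [5]. For unrestricted costs, even the recently announced subexponential bounds [18] have the form $\exp(n^{1-o(1)})$. Our method is slower than that of [6] on independent uniform entries. To our knowledge, however, it gives the first quasi-polynomial bound that requires no independence, density or geometry of the costs.

Section 1 states the results. Sections 2 to 4 construct a small search tree, and Section 5 gives the algorithm. Section 6 shows what cannot be improved, and Section 7 gives applications.

## 1. TOURS, ASSIGNMENTS AND PAIRINGS

A PROBLEM of *order* $n$ has $2n$ *ports*. In the *symmetric* case every pair of ports is an edge. In the *nonsymmetric* case the ports are $n$ rows and $n$ columns, and the edges are the row–column pairs. An *assignment* is a perfect matching, and $M(u)$ denotes the partner of $u$ in $M$. A *cost function* $c$ gives each assignment a value in $\mathbb R\cup\{\infty\}$. The main example is $c(M)=\sum_{e\in M}a_e$, but the construction of search trees does not need linearity.

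The *pairing* $\sigma$ is a further perfect matching. An assignment $M$ is a *tour* if $M\cup\sigma$ is a single cycle. In such unions, an edge lying in both matchings counts as a cycle of length two. Let $C^*(c,\sigma)$ be the least cost of a tour.

In the nonsymmetric case the edges of $\sigma$ are the cities. A uniformly random $\sigma$ then gives the ordinary traveling-salesman problem for a matrix with randomly permuted columns. In the symmetric case we have the ordinary problem on $2n$ cities, with the edges of $\sigma$ required to be in the tour.

In the nonsymmetric case, call $M$ and $\sigma$ *compatible* if $M\cup\sigma$ has an odd number of cycles. Exchanging the columns of two edges changes the number of cycles by one. So the assignments compatible with $\sigma$ are the permutations of one sign, and they include all tours. In the symmetric case we agree that there is only one sign and that every $M$ is compatible with every $\sigma$.

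A *search tree* has matchings as its nodes and the empty matching as its root. At an internal node $P$, an uncovered port $u$ is selected, and the children are all the matchings $P\cup\{uv\}$. The *bound* of $P$ is
$$\beta(P)=\min\{c(M):M\supseteq P\}.$$
The tree *proves* $z$ if, at every leaf $P$, either $\beta(P)\ge z$ or $P\cup\sigma$ contains a cycle. We use this notion only for $z\le C^*(c,\sigma)$. Throughout, $L=\log n$, and all implied constants are absolute.

**THEOREM 1.** *There is an absolute constant $K$ with the following property. Let $c$ be any cost function of order $n$, and let $\sigma$ be uniformly random. Then a search tree with at most $\exp(L^K)$ leaves proves $C^*(c,\sigma)$:*

*(i) in the symmetric case, with probability $1-O(1/L)$;*

*(ii) in the nonsymmetric case, with probability at least $1/2-O(1/L)$;*

*(iii) in the nonsymmetric case, with probability $1-O(1/L)$, if the minimum defining $\beta$ is taken over compatible assignments only.*

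For linear costs, the optimized 1-arborescence bound of [12] is at least the assignment bound, so (ii) holds for that bound as well.

**THEOREM 2.** *Let $c(M)=\sum_{e\in M}a_e$ with arbitrary weights $a_e\in\mathbb R\cup\{\infty\}$. A deterministic algorithm, given $a$ and $\sigma$, always finds an optimum tour or reports that none has finite cost. For uniformly random $\sigma$ it uses $\exp(L^{O(1)})$ arithmetic operations, with probability $1-O(1/L)$ in the symmetric case and at least $1/2-O(1/L)$ in the nonsymmetric case.*

*If the finite weights are integers of absolute value at most $\Delta$, where $\Delta\ge1$, a randomized algorithm solves the nonsymmetric case in time $\exp(L^{O(1)})\Delta^{O(1)}$ with probability $1-O(1/L)$.*

The proof rests on a dichotomy. Either the cheap assignments can be covered by a few large matchings, on which we branch, or they vary so freely that one of them is very likely to be a tour. The difficulty is that the second alternative has a small chance of failure at each of very many nodes, so a union bound is useless. Section 3 overcomes this.

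We need some notation. For matchings $A$ and $B$, let $A/B$ be the matching, on the ports not covered by $B$, that joins two such ports when they are the ends of a path of $A\cup B$. Here and below, *path* means a path component. There are two ways to reduce the order of a problem.

* To *fix* a matching $P$ with $P\cup\sigma$ acyclic, pass to the uncovered ports, with cost $c_P(M)=c(P\cup M)$ and pairing $\sigma/P$. A search tree for the new problem can be attached at the node $P$.
* To *contract* $W\subseteq\sigma$, pass to the ports outside $W$, with pairing $\sigma\setminus W$ and cost
$$(c/W)(N)=\min\{c(M):M\cup W\text{ is acyclic},\ M/W=N\}.$$

An empty minimum is $\infty$. Clearly $(c/W)/W'=c/(W\cup W')$, and contracting a proper subset of $\sigma$ preserves $C^*$. For a given $z$, let $S(c,\sigma)$ be the least number of leaves in a tree proving $z$.

**LEMMA 1.** $S(c,\sigma)\le(2n)^{|W|}\,S(c/W,\sigma\setminus W)$.

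*Proof.* It suffices to take $W=\{uv\}$. Branch at $u$. The child $\{uv\}$ is a leaf. At any other child $\{uu'\}$, fix this edge and rename the port $v$ as $u'$. The pairing becomes $\sigma\setminus W$, and the cost function is everywhere at least $c/W$. ∎

**LEMMA 2.** *Let $M,M'$ be assignments and $u$ a port, and consider the edges $uv$ with $v\ne M(u),M'(u)$. Except for at most three choices of $v$, each common edge of $M/\{uv\}$ and $M'/\{uv\}$ either was common before or results from joining common edges at $u$ and $v$. For every $v$, at most two common edges are new.*

*Proof.* The only new edges are $M(u)M(v)$ and $M'(u)M'(v)$. An exception requires $M(v)=M'(M(u))$, or $M'(v)=M(M'(u))$, or $M'(v)=M(u)$. ∎

From now on $n$ is large, and
$$\epsilon=2^{-15},\qquad p=\tfrac12e^{-4/\epsilon},\qquad T=\lceil(2/p)\log L\rceil,\qquad \Lambda=\lceil L^2Tp^{-T}\rceil .$$
Thus $L^2\le\Lambda\le L^{O(1)}$. These parameters keep their values in subproblems of smaller order.

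## 2. DIFFUSE FAMILIES CONTAIN TOURS

A PROBABILITY distribution $\nu$ on assignments is *$(q,\kappa)$-diffuse* if
$$\nu\{M:M\supseteq Q\}\le e^{-\kappa}$$
for every matching $Q$ with at least $q$ edges. This is a weak relative of the spread condition of [1, 9]. It permits all the assignments to lie very close to one another. In this section we show that a diffuse distribution nevertheless almost always contains a tour.

Let $\alpha$ be a matching with both $M\cup\alpha$ and $M'\cup\alpha$ acyclic. A common edge of $M/\alpha$ and $M'/\alpha$ is *false* if the two paths it represents are different.

**LEMMA 3.** *Let $\nu$ be $(q,\kappa)$-diffuse of order $s$, and let $q',t$ be positive integers. Let $A$ be a set of assignments $M$ such that $M\cup\alpha$ is acyclic and any $q'$ of its paths together contain at least $q$ edges of $M$. Let $\theta$ be the $\nu\times\nu$ measure of the pairs in $A\times A$ with more than $t$ false edges. Then every matching $Q$ with $|Q|\ge q'+t$ satisfies*
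$$\nu\{M\in A:M/\alpha\supseteq Q\}\le\sqrt\theta+s^te^{-\kappa}.$$

*Proof.* We may assume $|Q|=q'+t$. Let $B$ be the set in question, and fix $M'\in B$. If $M\in B$ has at most $t$ false edges with $M'$, then $M$ contains all edges of $M'$ on some $q'$ of the paths representing $Q$. There are at most $s^t$ choices of these paths. Hence $\nu(B)^2\le\theta+\nu(B)s^te^{-\kappa}$, and the result follows. ∎

Let $d_j$ be the number of edges at a port in order $j$, so that $d_j$ is $2j-1$ or $j$. A given assignment of order $m$ is a tour with probability
$$h_m=\prod_{j=2}^m(1-1/d_j)\ge1/m.$$
It is compatible with the pairing with probability $\rho$, where $\rho=1$ in the symmetric case and $\rho=1/2$ otherwise. Let $f(M,M')$ be the probability that $M$ and $M'$ are both tours. Estimates of the following kind, and their proof by successive contraction, go back to Kim and Wormald [14].

**LEMMA 4.** *Let $m$ be large and $m^{-1/2}\le\gamma\le1/100$. If $M$ and $M'$ have order $m$, the same sign, and at most $2\gamma m$ common edges, then*
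$$f(M,M')\le(1+O(\gamma))\,h_m^2/\rho .$$

*Proof.* Let $M''$ be uniform among the assignments of this sign. The mean of $f(M,M'')$ is $h_m^2/\rho$, and the mean of $|M\cap M''|$ is at most 2. By Markov's inequality, some $M''$ has $|M\cap M''|\le2\gamma m$ and $f(M,M'')\le h_m^2/(\rho(1-\gamma))$. We compare $(M,M')$ with this pair.

Define a Markov chain on pairs of assignments. At order $j$, take a port $u$ on a shortest cycle of the union of the pair. Choose $uv$ uniformly among the edges at $u$ that lie in neither assignment, and contract it in both. Let $I=1$ if $u$ lies on a common edge, and $I=0$ otherwise. The value of $f$ before the step is $(d_j-2+I)/d_j$ times its mean after the step. Running $\lfloor0.9m\rfloor$ steps gives
$$f(M,M')=\Pi\cdot E[Z\,f(\text{final pair})].\tag{1}$$
Here $\Pi=\prod(1-2/d_j)$ does not depend on the pair, and $1\le Z\le\exp(O(Y/m))$, where $Y$ counts the steps with $I=1$.

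Each step with $I=1$ reduces the number of common edges by one. By Lemma 2, any other step increases that number by at most two, and does so with probability $O(1/m)$. Thus $Z=O(1)$ always, and $Z=1+O(\gamma)$ except with probability $O(m^{-4})$.

Let $\xi$ be the number of cycles in the union. With probability at least $1-1/\xi$, the port $v$ lies on a different cycle from $u$, and $\xi$ falls by one. Otherwise $\xi$ rises by at most one. In the nonsymmetric case it then rises by exactly one. In the symmetric case the value $\xi=1$ is retained with probability at least $1/2$.

Run independent chains from $(M,M')$ and $(M,M'')$, and put $\Phi=2^{\xi_1}+2^{\xi_2}$. Say that the chains *meet* when $\xi_1=\xi_2=1$. In the nonsymmetric case $\xi_1$ and $\xi_2$ have equal parity. So in both cases, from any state with bounded $\Phi$, the chains meet within a bounded number of steps with probability bounded away from zero.

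Considering $\xi\ge100$ and $\xi<100$ separately gives
$$E[\Phi_{\rm next}\mid\text{present state}]\le0.515\,\Phi+O(1).$$
Initially $\xi_1,\xi_2\le0.51m$, so $E\Phi=O(1)$ at every step after the first $0.6m$. Except with probability $O(m^{-4})$, we therefore have $\Phi\le m^5$ at all these steps. From any state with $\Phi\le m^5$, the same inequality shows that the chains meet within $O(\log m)$ steps with probability bounded away from zero. There is room for $\Omega(m/\log m)$ successive attempts. Hence they meet except with probability $O(m^{-4})$.

When they meet, the two pairs are isomorphic, and we may continue them identically. By (1),
$$f(M,M')\le(1+O(\gamma))f(M,M'')+O(m^{-4}).$$
Since $h_m\ge1/m$, the lemma follows. ∎

**THEOREM 3.** *Let $\Lambda^8\le s\le n$, and let $\nu$ be an $(s/\Lambda^5,\Lambda^8)$-diffuse distribution on assignments of order $s$, all of one sign. Except with probability $O(1/\Lambda)$, a uniform pairing either is incompatible with this sign or gives the set of tours $\nu$-measure at least $e^{-2\Lambda^3}$.*

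*Proof.* Put $\gamma=\Lambda^{-2}$ and $t=\Lambda^4$. Reveal the edges of the pairing in random order. For $\Lambda^7\le m\le s$, let $\alpha_m$ consist of the first $s-m$ edges. Let $A_m$ be the set of $M$ with $M\cup\alpha_m$ acyclic.

*False edges are rare.* Fix $M,M'$, and follow their number of false edges while both remain in $A_m$. By Lemma 2, the step from $m$ to $m-1$ increases this number with probability at most $3/m$, and by at most two. Apply Markov's inequality to the exponential of half the total increase. The probability that the number ever exceeds $t$ is at most
$$e^{-t/2}\prod_m\bigl(1+3(e-1)/m\bigr)\le s^6e^{-t/2}.$$

*Short paths are rare.* Call $M\in A_m$ *balanced* if any $\lceil\gamma m\rceil$ paths of $M\cup\alpha_m$ together contain at least $s/\Lambda^5$ edges of $M$. Fix $M$, condition on $M\in A_m$, and list the $m$ paths in random order. Their numbers of $M$-edges form a uniform composition of $s$ into $m$ positive parts, since every composition arises from equally many arrangements of these edges. For $j<m$, any $j$ specified parts take specified values with probability at most
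$$\binom{s-1-j}{m-1-j}\Big/\binom{s-1}{m-1}\le(m/s)^j.$$
Take $j=\lceil\gamma m/2\rceil$. The probability that some $j$ parts are all at most $\gamma s/(20m)$ is at most
$$\binom mj(\gamma/20)^j\le e^{-j}\le e^{-t}.$$
Otherwise any $\lceil\gamma m\rceil$ parts have sum at least $\gamma^2s/40$, and $M$ is balanced.

Let $G_m$ be the event that the following two sets each have measure at most $e^{-t/4}$: the unbalanced members of $A_m$, and the pairs in $A_m\times A_m$ with more than $t$ false edges. This event is determined by $\alpha_m$. By Markov's inequality, all the $G_m$ hold except with probability $O(1/\Lambda)$. On $G_m$, Lemma 3 gives
$$\nu\{M\in A_m:M/\alpha_m\supseteq Q\}\le3e^{-t/8}\qquad(|Q|\ge2\gamma m).\tag{2}$$

*Enough measure survives.* Let $p_e$ be the $\nu$-probability that $e\in M/\alpha_m$, given $M\in A_m$. Revealing $e$ next multiplies $\nu(A_m)$ by $1-p_e$. The next edge is uniform among at least $m^2$ edges, and $\sum_ep_e=m$. Call $e$ *frozen* if $p_e>1-1/(2s)$. Stop the process if $G_m$ fails, if $\nu(A_m)<e^{-\Lambda^3}$, or if a frozen edge is revealed.

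The frozen edges are simultaneously present with conditional probability at least $1/2$. Before the process stops, (2) therefore shows that there are fewer than $2\gamma m$ of them. The chance of ever revealing one is at most $\sum_m2\gamma/m=O(1/\Lambda)$.

For the other edges, $-\log(1-p_e)\le2p_e\log(2s)$. The total decrease of $\log\nu(A_m)$ that they cause has mean at most $\sum_m2\log(2s)/m\le\Lambda^2$. It exceeds $\Lambda^3$ with probability at most $1/\Lambda$. Thus, except with probability $O(1/\Lambda)$, we reach $m=\Lambda^7$ with $G_m$ holding and $\nu(A_m)\ge e^{-\Lambda^3}$.

*The last $m$ edges.* Condition on such an $\alpha_m$. Let $\mu$ be the law of $M/\alpha_m$ given $M\in A_m$. Contraction preserves the number of cycles formed with the pairing, so $\mu$ is supported on one sign.

Suppose $M/\alpha_m$ and $M'/\alpha_m$ share at least $2\gamma m$ edges. Then $M'$ is unbalanced, or there are more than $t$ false edges, or $M'$ is balanced and $M$ contains its edges on some $\lceil\gamma m\rceil$ paths. The $\mu\times\mu$ measure of such pairs is therefore at most
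$$e^{2\Lambda^3}\bigl(2e^{-t/4}+2^me^{-\Lambda^8}\bigr)\le m^{-3}.$$

Let $X$ be the $\mu$-measure of the tours, and condition on compatibility. Then $EX=h_m/\rho$, and Lemma 4 gives $EX^2\le(1+O(\gamma))(EX)^2$. By Chebyshev's inequality, $X\ge1/(2m)$ except with probability $O(\gamma)$. Finally, $e^{-\Lambda^3}/(2m)\ge e^{-2\Lambda^3}$. ∎

## 3. FAMILIES CHOSEN AFTER THE PAIRING

THEOREM 3 concerns a distribution chosen in advance, but the distributions met in a search depend on the pairing. We now show that a few edges of the pairing account for this dependence, provided that the distribution involves a constant fraction of the ports.

**LEMMA 5.** *Let $k$ be large and $t\le k^{1/4}$. Let $P_1,\dots,P_t$ be matchings in a problem of order $k$, each leaving at least $2\epsilon k$ ports uncovered. For uniform $\sigma$, let $E_i$ be the event that $P_i\cup\sigma$ is acyclic. Then*
$$\Pr(E_1\cap\dots\cap E_t)\ge p\,\Pr(E_1\cap\dots\cap E_{t-1}).$$

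*Proof.* Put $\Omega=E_1\cap\dots\cap E_{t-1}$. By induction, $\Pr(\Omega)\ge p^{t-1}$. Call $\sigma$ *long* if some $P_i\cup\sigma$ has a path with more than $\sqrt k$ edges of $\sigma$. When we follow a path from one end, each newly revealed edge of $\sigma$ ends it with probability at least $\epsilon/2$. Hence
$$\Pr(\text{long})\le2kt(1-\epsilon/2)^{\sqrt k-1}\le p^t.$$

Let $\Omega_j$ be the part of $\Omega$ on which $P_t\cup\sigma$ has exactly $j$ cycles. Take $\sigma\in\Omega_j$ that is not long, where $j\ge1$. Choose one of the $j$ cycles, and a specified edge $uv$ of $\sigma$ on it. Then choose $u'v'\in\sigma$ such that $u'$ is uncovered by $P_t$, the pair $uu'$ is an edge, and $uv$ and $u'v'$ lie on different paths of $P_i\cup\sigma$ for every $i<t$. There are at least $\epsilon k-t\sqrt k\ge\epsilon k/2$ choices of $u'v'$.

Replace $uv,u'v'$ by $u'u,vv'$. This inserts the chosen cycle at the start of a path of $P_t\cup\sigma$, and it creates no cycle with any earlier $P_i$. The new pairing therefore lies in $\Omega_{j-1}$. Together with the port $v$ it determines the whole operation, because $u'$ is the end of the path reached from $v$ by moving away from $v'$. Counting the operations in two ways gives
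$$\Pr(\Omega_j)\le\frac4{\epsilon j}\Pr(\Omega_{j-1})+\Pr(\Omega_j\cap\text{long}).$$
Iterating and summing over $j$, we obtain $\Pr(\Omega)\le e^{4/\epsilon}[\Pr(\Omega_0)+\Pr(\text{long})]$. Hence $\Pr(\Omega_0)\ge2p\Pr(\Omega)-p^t\ge p\Pr(\Omega)$. ∎

A *pattern* in a problem of order $k$ is a pair $(P,\nu)$ of the following kind. The matching $P$ leaves $2s$ ports uncovered, where $s\ge2\epsilon k$. The distribution $\nu$ is $(s/\Lambda^5,\Lambda^8)$-diffuse on the assignments of these ports, and is supported on one sign.

The *members* of the pattern are the assignments $P\cup M$ with $\nu(M)>0$. Its *cost* is the largest cost of a member, and its sign is their common sign. It *fits* a matching $W$ if $P$ covers every port of $W$ and $P\cup W$ is acyclic. A pattern that fits $W$ fits every subset of $W$.

**LEMMA 6.** *Let $c$ have order $k$, where $\Lambda^{25}\le k\le n$, and let $\sigma$ be uniform. With probability $1-O(L^{-2})$ there is a set $W\subseteq\sigma$, with $|W|\le\Lambda^2$, such that every pattern that fits $W$ and is compatible with $\sigma$ has cost at least $C^*(c,\sigma)$.*

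*Proof.* We run the following procedure for each sign, and use the outcome for the sign compatible with $\sigma$. Start with $W=\emptyset$. At trial $t=1,\dots,T$, take a cheapest pattern $(P_t,\nu_t)$ of the given sign that fits $W$, chosen by a fixed rule.

* If there is no such pattern, stop. The conclusion then holds vacuously.
* If $P_t\cup\sigma$ is acyclic, stop and call the trial *successful*.
* Otherwise add to $W$ all edges of $\sigma$ on cycles of $P_t\cup\sigma$. Abandon the procedure if this adds more than $\Lambda$ edges.

Unless the procedure is abandoned, $|W|\le T\Lambda\le\Lambda^2$.

Consider a possible record $\mathcal R$ of the first $t-1$ trials, ending with the set $W$. It occurs precisely when $W\subseteq\sigma$ and, for each $i<t$, all cycles of $P_i\cup\sigma$ are already cycles of $P_i\cup W$. The last condition says that $(P_i/W)\cup(\sigma\setminus W)$ is acyclic. Given $W\subseteq\sigma$, the pairing $\sigma\setminus W$ is uniform. Each $P_i/W$ with $i\le t$ leaves at least $4\epsilon k-2\Lambda^2\ge2\epsilon k$ of its ports uncovered. Lemma 5 therefore gives
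$$\Pr(\mathcal R)\ge p^T\Pr(W\subseteq\sigma),\qquad\Pr(\text{trial }t\text{ is successful}\mid\mathcal R)\ge p.\tag{3}$$

There are three ways to fail. First, all $T$ trials may be unsuccessful. This has probability at most $(1-p)^T\le L^{-2}$.

Second, the procedure may be abandoned. Condition only on $W\subseteq\sigma$, and follow $(P_t/W)\cup(\sigma\setminus W)$ from a covered port, beginning with its edge of $\sigma$. At each step, one port would close a cycle and at least $\epsilon k$ would end a path. So the expected number of edges of $\sigma\setminus W$ on cycles is at most $1/\epsilon$. By (3) and Markov's inequality, the total probability of abandonment is at most $Tp^{-T}/(\epsilon\Lambda)=O(L^{-2})$.

Third, a trial may be successful and its pattern compatible with $\sigma$, although no member is a tour. Condition only on the events that $W\subseteq\sigma$ and that $P_t\cup\sigma$ is acyclic. Since $P_t$ covers $W$, these events are invariant under relabeling the ports uncovered by $P_t$ (rows and columns separately in the nonsymmetric case). Hence $\sigma/P_t$ is uniform, and Theorem 3 bounds the conditional probability of this failure by $O(1/\Lambda)$. By (3), its joint probability with $\mathcal R$ is $O(p^{-T}/\Lambda)\Pr(\mathcal R)$. The sum over all records and trials is $O(L^{-2})$.

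If none of these failures occurs, then either no pattern of the compatible sign fits $W$, or a cheapest one has a tour as a member. ∎

## 4. CONSTRUCTION OF THE SEARCH TREE

PUT $\eta=\Lambda^{-6}$ and $\kappa=\Lambda^{20}$. We need two deterministic lemmas, both for orders $s$ with $\Lambda^{25}\le s\le n$. The first uses the familiar device of branching on a frequently occurring variable.

**LEMMA 7.** *Suppose a family $F$ of assignments of order $s$ supports no $(\eta s,\kappa)$-diffuse distribution. Then there is a search tree with at most $\exp(\Lambda^{27})$ leaves, each of which either has at least $\eta s/2$ edges or is contained in no member of $F$.*

*Proof.* For each nonempty subfamily, some matching $Q$ with $|Q|\ge\eta s$ is contained in more than a fraction $e^{-\kappa}$ of its members. Since $|F|\le(2s)^s$, greedy selection gives a list of at most $e^{2\kappa}$ such matchings, with every member of $F$ containing one of them.

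A listed $Q$ *survives* at $P$ if the edge set $P\cup Q$ is a matching. Make $P$ a leaf if $|P|\ge\eta s/2$ or nothing survives. Otherwise each survivor covers at least $\eta s$ ports outside $P$. Some such port is therefore covered by a fraction $\eta/2$ or more of the survivors, and we branch there.

All children except at most one lose at least a fraction $\eta/4$ of the survivors. A branch has at most $8\kappa/\eta+1$ steps to such children. It is determined by the depths of these steps and the partners chosen at them. Thus there are at most $(2s^2+1)^{8\kappa/\eta+1}\le\exp(\Lambda^{27})$ leaves. ∎

The second lemma says that contraction preserves diffuseness unless the contracted matching contains an unlikely configuration. Its weights form a fractional cover in the sense used in [9].

**LEMMA 8.** *Let $\nu$ be $(\eta s,\kappa)$-diffuse of order $s$. There are weights $w(W)\ge0$ on the nonempty matchings such that*
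$$\sum_Ww(W)(512s)^{-|W|}\le1/2,\tag{4}$$
*and such that every matching $\alpha$ with $\sum_{W\subseteq\alpha}w(W)<1$ has the following properties: $|\alpha|<s/2$; the union $M\cup\alpha$ is acyclic with $\nu$-probability greater than $1/2$; and, conditional on this, the law of $M/\alpha$ is $(2\eta s,\Lambda^9)$-diffuse.*

*Proof.* Put $x=1/(512s)$ and $g=\Lambda^9$. A *ring* for $(M,M')$ is a nonempty matching $\{u_1v_1,\dots,u_\ell v_\ell\}$ in which, cyclically, $u_{i+1}$ is reached from $v_i$ by one, two or three edges taken alternately from $M$ and $M'$, starting with either. A ring is determined by the ports $v_i$ and the types of its links, of which there are six. So there are at most $(12s)^\ell$ rings of size $\ell$. Note that $12sx\le1/32$.

A *witness* is either a ring with more than $g$ edges or a matching that is the union of $g$ disjoint rings. The sum of $x^{|W|}$ is at most $1/31$ over rings, and at most $2\cdot31^{-g}$ over witnesses. Define
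$$w(W)=\frac2s\,\mathbf 1_{|W|=1}+2\,\nu\{M:W\text{ is a ring for }(M,M)\}+16^g\,(\nu\times\nu)\{(M,M'):W\text{ is a witness}\}.$$
The sum in (4) is at most $4sx+2/31+2(16/31)^g<1/2$.

Suppose $\sum_{W\subseteq\alpha}w(W)<1$. The first term gives $|\alpha|<s/2$. The edges of $\alpha$ on a cycle of $M\cup\alpha$ form a ring. So the second term gives $\nu(A)>1/2$, where $A$ is the set of $M$ with $M\cup\alpha$ acyclic.

Consider a false edge of a pair $M,M'\in A$. Follow its two paths from one end until they separate, and then follow the $M'$-path until it first returns to the $M$-path. The two intervening segments form a cycle. This cycle contains an edge of $\alpha$, since otherwise the segments would be the same single edge. Its edges in $\alpha$ form a ring.

Each edge of $\alpha$ lies on one $M$-path and one $M'$-path, so it belongs to the rings of at most two false edges. Suppose there are more than $t=g(g+1)$ false edges. Then either one of their rings has more than $g$ edges, or we can greedily select $g$ disjoint rings. In both cases $\alpha$ contains a witness. The third term of $w$ shows that such pairs have measure at most $16^{-g}$.

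Apply Lemma 3 with $q'=\lceil\eta s\rceil$. This is permitted because each path contains an edge of $M$. We have $q'+t\le2\eta s$, and the conditional probability of containing any matching of at least that size is at most $2(4^{-g}+s^te^{-\kappa})\le e^{-g}$. ∎

*Proof of Theorem 1.* List the edges of $\sigma$ in an independent random order. In the nonsymmetric case, obtain $\sigma'$ by exchanging the columns of the last two edges. In the symmetric case put $\sigma'=\sigma$. Let
$$z=\min\{C^*(c,\sigma),\,C^*(c,\sigma')\}.$$
We shall show that, for this $z$,
$$S(c,\sigma)\le\exp(\Lambda^{36})\quad\text{with probability }1-O(1/L).\tag{5}$$

Part (i) is then immediate. Part (ii) follows because $\sigma$ and $\sigma'$ are exchangeable, so that $z=C^*(c,\sigma)$ with probability at least $1/2$. For (iii), apply (5) to each of the two cost functions obtained by setting $c=\infty$ on one sign. For the function that retains the sign compatible with $\sigma$, the pairing $\sigma'$ has no tour of finite cost, and so $z=C^*(c,\sigma)$.

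*Step 1. The exceptional edges.* A *level* is either $n$ or a power of two between $\Lambda^{25}$ and $n$. There are at most $2L$ levels. For a level $k$, let $H_k$ and $H_k'$ be the sets of the last $k$ edges of $\sigma$ and $\sigma'$, and put
$$c^{(k)}=c/(\sigma\setminus H_k).$$
Given $\sigma\setminus H_k$, each of $H_k$ and $H'_k$ is a uniform pairing for $c^{(k)}$. Their optimum values are $C^*(c,\sigma)$ and $C^*(c,\sigma')$.

Apply Lemma 6 to both, obtaining $W_k\subseteq H_k$ and $W_k'\subseteq H_k'$. The set $W_k'$ does not depend on the order within $H_k'$. It therefore avoids the last two edges, and so lies in $H_k$, except with probability $2\Lambda^2/k$.

Let $W^0$ be the union of all the sets $W_k$ and $W'_k$. Every pattern for $c^{(k)}$ is compatible with $H_k$ or with $H_k'$. Hence, with probability $1-O(1/L)$, we have $W^0\subseteq\sigma$, $|W^0|\le\Lambda^3$, and the following property:
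$$\text{for each level }k,\text{ every pattern for }c^{(k)}\text{ that fits }W^0\cap H_k\text{ has cost at least }z.\tag{6}$$
We carry out the construction only in this event.

*Step 2. The recursion.* A *history* is a sequence of fixings and contractions that begins with the contraction of $W^0$. As a formal sequence of matchings, it determines a cost function $\tilde c$, of some order $s$, without reference to $\sigma$. The recursion stops if $s<\Lambda^{25}$. Otherwise we associate the following objects with $\tilde c$ by fixed rules.

* The level $k$ is the smaller of $n$ and the least power of two that is at least $2048s$. Thus $k<4096s$.
* The threshold $\tau$ is the least finite value for which $\{M:\tilde c(M)\le\tau\}$ supports an $(\eta s,\kappa)$-diffuse distribution. We choose such a distribution $\nu$, and weights $w$ from Lemma 8. If there is no such value, put $\tau=\infty$ and $w=0$.
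* The tree $\mathcal T$ is given by Lemma 7 for the family $\{M:\tilde c(M)<\tau\}$.

Let $P^*$ be the union of the matchings fixed so far. Each edge of the current pairing represents a path of $\sigma\cup P^*$. Call the edge *$k$-open* if this path contains no edge of $H_k$, and let $\alpha$ be the set of $k$-open edges. Proceed as follows.

(a) If $\sum_{W\subseteq\alpha}w(W)\ge1$, choose $W\subseteq\alpha$ with probability proportional to $w(W)$, contract it, and continue.

(b) Otherwise branch according to $\mathcal T$. At each leaf $P$ that has at least $\eta s/2$ edges and forms no cycle with the current pairing, fix $P$ and continue.

If $k=n$ then $\alpha$ is empty. So (a) occurs only when $k\ge2048s$. Levels do not increase along a history. Hence an edge contracted under (a) is also open at every later level.

*Step 3. In case (b), $\tau\ge z$.* This will show that the remaining leaves of $\mathcal T$ need no further branching, since each has a cycle or has bound at least $\tau$. We may assume that $\tau$ is finite.

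Say that a cost function $c_2$ *embeds* in $c_1$ if its ports can be identified with the ports left uncovered by some matching $\hat P$, so that
$$c_1(\hat P\cup N)\le c_2(N)\quad\text{for all }N.$$
In the nonsymmetric case, rows must go to rows and columns to columns. This relation is transitive.

Keep $k$ equal to the current level. Let $c_i$ and $\alpha_i$ be the cost function and the set of $k$-open edges after the $i$th operation of the history. We claim that $c_{i+1}/\alpha_{i+1}$ embeds in $c_i/\alpha_i$ for $i\ge1$. If the operation is a contraction, its edges lie in $\alpha_i$, and the two functions are equal.

If the operation fixes $P$, then $\alpha_{i+1}=\alpha_i/P$, and we take $\hat P=P/\alpha_i$. Each port of $c_{i+1}/\alpha_{i+1}$ begins a path of $P\cup\alpha_i$, possibly a single port, whose other end is uncovered by $\alpha_i$. These other ends are exactly the ports of $c_i/\alpha_i$ left uncovered by $\hat P$. Identify the two ends of each such path. Whenever $M\cup\alpha_{i+1}$ is acyclic, so is $(P\cup M)\cup\alpha_i$, and
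$$(P\cup M)/\alpha_i=\hat P\cup(M/\alpha_{i+1}).$$
This proves the claim.

Put $U=W^0\cap H_k$. Since $c_1/\alpha_1=c^{(k)}/U$, the function $\tilde c/\alpha$ embeds in $c^{(k)}/U$, by means of some matching $\hat P$. Lemma 8 supplies a $(2\eta s,\Lambda^9)$-diffuse distribution on assignments $N$, of order greater than $s/2$, with $(\tilde c/\alpha)(N)\le\tau$. For each such $N$ we can therefore choose an assignment $M_N$ of order $k$ with
$$M_N\cup U\text{ acyclic},\qquad M_N/U=\hat P\cup N,\qquad c^{(k)}(M_N)\le\tau .$$

Classify the $M_N$ by their sign and by the set $R$ of their edges that meet ports of $U$. There are at most $2(2n)^{2|U|}\le\exp(\Lambda^5)$ classes. Condition on a most probable class. Within it, $M_N=P\cup N'$, where
$$P=R\cup\bigl(\hat P\setminus(R/U)\bigr),\qquad N'=N\setminus(R/U).$$
The matching $P$ is the same throughout the class. The order $s'$ of $N'$ satisfies
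$$s'\ge s/2-|U|\ge s/4\ge2\epsilon k.$$
The conditional law of $N'$ is $(2\eta s,\Lambda^9-\Lambda^5)$-diffuse, and hence $(s'/\Lambda^5,\Lambda^8)$-diffuse. We have found a pattern that fits $U$ and has cost at most $\tau$. By (6), $\tau\ge z$.

*Step 4. Few edges are contracted.* Consider all formal histories of the following form. The first operation contracts an arbitrary matching of size at most $\Lambda^3$. Each later operation either fixes a leaf of the associated tree $\mathcal T$ with at least $\eta s/2$ edges, or contracts a nonempty matching at a level $k\ge2048s$.

For such a history $\mathcal H$, let $r(\mathcal H)$ be the number of edges contracted after the first operation. Define
$$\omega(\mathcal H)=\prod w(W)(4/k)^{|W|}.$$
The product is over these later contractions, each with its own $w$ and $k$. We claim that
$$\Pr(\text{the recursion generates }\mathcal H)\le\omega(\mathcal H)\,2^{-r(\mathcal H)}.\tag{7}$$

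Given $\sigma$ and its order, each random choice in (a) selects $W$ with probability at most $w(W)$. It remains to bound the probability that $\sigma$ and its order permit $\mathcal H$. The history specifies $P^*$. For each edge $uv$ contracted at level $k$, it is necessary that $u$ and $v$ be the ends of a path of $\sigma\cup P^*$ avoiding $H_k$. Later fixings do not change this path, because its ports have already been removed. Different contracted edges give disjoint paths.

Condition only on the first matching of $\mathcal H$ lying in $\sigma$, and on the positions of its edges in the order. Trace the required paths one after another, in the order of the history. At each port, first reveal whether its edge of $\sigma$ lies in $H_k$, and, if it does not, reveal its partner.

The edges traced earlier are known only to lie outside sets containing $H_k$. So the $m$ edges not yet revealed form a uniform pairing, and a uniformly chosen subset of them, of known size at least $k/2$, lies in $H_k$. The next step therefore fails with probability at least $k/(2m)$, and reaches $v$ with probability at most $1/m$. Thus each required path is present with conditional probability at most $2/k$. This proves (7).

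By (4), the factors $w(W)(4/k)^{|W|}$ of all contractions available at one history have sum at most $1/2$. The total over all runs of consecutive contractions, including the empty run, is therefore at most 2. Each fixing has at most $\exp(\Lambda^{27})$ possibilities and multiplies the order by at most $1-\eta/2$. So a history has at most $D=\lceil2L/\eta\rceil$ fixings. Consequently
$$\sum_{\mathcal H}\omega(\mathcal H)\le(2n)^{2\Lambda^3}\sum_{d=0}^{D}2^{d+1}e^{d\Lambda^{27}}\le\exp(\Lambda^{34}).$$
By (7), with probability $1-O(1/L)$, every generated history has $r(\mathcal H)\le\Lambda^{35}$.

*Step 5. Counting leaves.* A terminal problem has a complete search tree with at most $(2n)^{\Lambda^{25}}$ leaves, each containing a cycle. (If contraction has removed every port, the cost is $\infty$ and one leaf suffices.) Now work back through the recursion. By Lemma 1, each contracted edge multiplies the number of leaves by at most $2n$. By Step 3, each use of (b) multiplies it by at most $\exp(\Lambda^{27})$. Hence
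$$S(c,\sigma)\le e^{(D+1)\Lambda^{27}}(2n)^{\Lambda^3+\Lambda^{35}+\Lambda^{25}}\le\exp(\Lambda^{36}).$$
This proves (5), and with it Theorem 1. ∎

## 5. FINDING THE OPTIMUM TOUR

THE ALGORITHM does not need the distributions or thresholds of Section 4. It adapts the rank method of Ehrenfeucht and Haussler [8], and can be viewed as a recursive form of strong branching.

First break ties. Order the assignments of finite cost by cost and then lexicographically, and replace each cost by its position in this order. The new cost function does not depend on $\sigma$, so Theorem 1 applies to it. Positions are only compared, never computed. The first completion of a matching can be found with $O(n^2)$ evaluations of the original bound.

We define lower bounds $b_r(P)$ on the cost of a tour containing $P$. Let $b_0(P)=\infty$ if $P\cup\sigma$ has a cycle that misses some port, and let $b_0(P)=\beta(P)$ otherwise. For $r\ge1$, compute $b_r(P)$ as follows.

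1. Set $B=\infty$.
2. If $P$ is an assignment, return $\min\{B,b_0(P)\}$.
3. For each uncovered port $u$, find the second smallest of the numbers $b_{r-1}(P\cup\{uv\})$, taking it to be $\infty$ if there is only one. Select a port $u$ for which this value is greatest, and replace $B$ by the smaller of $B$ and this value.
4. Add to $P$ an edge $uv$ minimizing $b_{r-1}(P\cup\{uv\})$, and go to 2.

A tour containing $P$ either is the final assignment or enters a child not selected in step 4. By induction on $r$, it follows that $b_r(P)$ is a valid lower bound. Every finite value is the cost of an assignment, which we carry along with it.

Compute $b_r(\emptyset)$ for $r=0,1,\dots$, and stop when the value is $\infty$ or its assignment is a tour. The answer is then correct. Round $r$ uses at most $(5n^3)^r$ evaluations of $b_0$.

**LEMMA 9.** *If a tree with $S$ leaves proves $C^*$, the procedure stops with $r\le1+\log_2S$.*

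*Proof.* A single leaf has *rank* 0. For $r\ge1$, a tree has rank at most $r$ if all subtrees at the children of its root have rank at most $r$, and all but at most one have rank at most $r-1$. By induction, a tree with $S$ leaves has rank at most $1+\log_2S$.

A proving tree rooted at $P$ yields one of no greater rank rooted at any $P'\supseteq P$. To obtain it, discard the children inconsistent with $P'$ and skip the branchings that $P'$ decides.

We claim that $b_r(P)\ge C^*$ whenever $P$ has a proving tree of rank at most $r$. This is clear for $r=0$. For $r\ge1$, every matching met in the loop has such a tree. If that tree is a single leaf, every child has $b_{r-1}\ge C^*$ by induction. Otherwise all but at most one of the children at its root have $b_{r-1}\ge C^*$. In either case the value selected in step 3 is at least $C^*$. The final value of $b_0$ is also at least $C^*$, which proves the claim.

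Thus $b_r(\emptyset)=C^*$ when $r$ is the rank of the given tree. Since there are no ties, a finite value identifies the optimum tour. ∎

*Proof of Theorem 2.* The bound $\beta$ is a minimum-weight perfect matching problem, which is solvable in a polynomial number of arithmetic operations [7]. The complete search tree always proves $C^*$, so the procedure always stops. Lemma 9 and parts (i) and (ii) of Theorem 1 give the first assertion.

For the second we use (iii), which requires the least cost of a completion of given sign. Find an optimum completion, together with nonnegative integer reduced costs of size $O(n\Delta)$. If its sign is right, we are done. Otherwise contract its edges to obtain a directed graph on the remaining rows. Any completion of the other sign differs from it by disjoint directed cycles, at least one of which has even length. The extra cost is therefore that of a cheapest even cycle.

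Replace an arc of reduced cost $y$ by a path of $2ny+1$ arcs. This preserves the parity of every cycle, and a shortest even cycle is now a cheapest one. Björklund, Husfeldt and Kaski [4] prove that the length of a shortest even cycle in a directed graph on $N$ vertices can be found in time polynomial in $N$, with probability $1-O(1/N)$. Polynomially many repetitions of each call make the total error probability $O(1/n)$. ∎

The same procedure applies to a nonlinear objective whenever the corresponding bound can be evaluated.

## 6. LIMITS OF THE METHOD

NEITHER THE quasi-polynomial size nor the constant $1/2$ in Theorem 1 is an artifact of the proof.

**THEOREM 4.** *In the nonsymmetric case:*

*(a) For even $n$ there is a matrix for which, with probability $1-o(1)$, every search tree proving $C^*$ has $n^{\Omega(\log n)}$ leaves, even if bounds are taken over compatible assignments only.*

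*(b) For $n$ divisible by 3 there is a matrix for which, with probability at least $1/2-o(1)$, every search tree proving $C^*$ with the unrestricted assignment bound has at least $2^{n/(4L)}$ leaves.*

*Proof.* (a) Divide the indices into $n/2$ couples. Put $a_{ii}=0$, put $a_{ij}=1/2$ when $\{i,j\}$ is a couple, and let all other entries be $\infty$. An assignment of finite cost is obtained from the identity by switching some couples, and its cost is their number. If the identity forms $r$ cycles with $\sigma$, then $C^*\ge r-1$.

Form a multigraph with these cycles as vertices and the couples as edges. The probability that it is disconnected is at most
$$\sum_{1\le j\le n/4}\binom{n/2}j\Big/\binom n{2j}=O(1/n).$$
By standard facts on random permutations, with probability $1-o(1)$ there are three *long* cycles, of length at least $n/L$, and $\lceil L/5\rceil$ *medium* cycles, of length between $n^{1/2}$ and $n^{3/4}$. Given the cycle lengths, the couples are placed uniformly at random. By Chebyshev's inequality, with probability $1-o(1)$ each of these medium cycles is joined to each of the three long ones by at least $n^{1/3}$ couples.

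Divide the medium cycles into three nearly equal groups. Join each cycle of the $i$th group to the $i$th long cycle by an independently and uniformly chosen couple. Extend these edges, by a fixed set of further edges, to a spanning forest with three components. Switching its couples gives an assignment with three cycles and cost $r-3$.

This assignment is compatible and cheaper than every tour. The leaf it reaches must therefore contain one of its cycles in full, and so determines all the choices made for one group. Any given leaf is thus reached with probability at most $n^{-\lfloor L/15\rfloor/3}$, which proves (a).

(b) Let $\psi$ be a product of $n/3$ disjoint 3-cycles. Put $a_{ij}=0$ if $j=i$ or $j=\psi(i)$, and $a_{ij}=1$ otherwise. The $2^{n/3}$ assignments of cost zero are all even. Their uniform distribution $\nu$ satisfies $\nu\{M\supseteq Q\}\le2^{-|Q|/3}$, so Theorem 3 applies to it.

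With probability $1/2$ the pairing $\sigma$ is incompatible with these assignments. Then $C^*\ge1$, and the pairing $\sigma'$ of Section 4 is compatible with them. Except with probability $o(1)$, the tours for $\sigma'$ have measure at least $e^{-2\Lambda^3}$.

Given $\sigma'$, we obtain $\sigma$ by exchanging the columns of two random edges. This cuts each tour into two cycles, both of length at least $n/L$ except with probability $O(1/L)$. By Markov's inequality, except with probability $o(1)$, assignments of total measure at least $\frac12e^{-2\Lambda^3}$ form no shorter cycle with $\sigma$. Each of them has cost zero, so it reaches a leaf that contains a cycle and hence at least $n/L$ edges. Such a leaf accounts for measure at most $2^{-n/(3L)}$, which proves (b). ∎

The problem of prescribed sign is also unavoidable for algorithms of any other kind. Given a matrix of order $m$, place beside it, as a second diagonal block, the matrix of (b) of order $3m^2$. Replace the ones of that block, and all entries outside the two blocks, by $\infty$. Fix an optimum assignment of either sign in the first block, and apply Theorem 3. With probability $1-o(1)$, the optimum tour costs exactly as much as the cheapest assignment of the appropriate sign in the given matrix. Thus a method that succeeds on two thirds of the pairings for every matrix yields, by repetition, a worst-case randomized method for assignments of prescribed sign.

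## 7. SOME APPLICATIONS

THE RESULTS apply to any random matrix whose distribution is invariant under permutations of the columns. Given such a matrix, shuffle its columns at random and record the shuffle as $\sigma$. The shuffled matrix is independent of $\sigma$, so Theorem 2 applies conditionally on it. For integer entries of at most quasi-polynomial magnitude, the ordinary nonsymmetric problem is therefore solved exactly in quasi-polynomial time with probability $1-o(1)$. This covers independent entries with any common distribution, even one that varies with $n$ or from row to row. It also covers strongly dependent entries.

One dependent example is the stacker-crane problem. A vehicle must carry $n$ loads, one at a time, from points $x_i$ to points $y_i$. Serving load $j$ after load $i$ costs $d(y_i,x_j)$. If the $x_j$ are independent, identically distributed, and independent of the $y_i$, then the columns are exchangeable. The preceding conclusion holds for any space and any integer-valued $d$ of at most quasi-polynomial magnitude.

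For a symmetric example, suppose that $n$ segments must be traversed, each in either direction. Let their $2n$ endpoints be independent samples from any one distribution. After a random relabeling of the endpoints, the segments form a uniform pairing independent of the distances. Theorem 2 then gives an optimum route in quasi-polynomial time with probability $1-o(1)$, for arbitrary real symmetric distances. By contrast, Frieze and Pegden [10] show that branch-and-bound with the Held–Karp bound has essentially exponential size on ordinary random Euclidean instances.

Another symmetric example is a random multigraph with any prescribed even degrees, formed by pairing its half-edges uniformly. Assign arbitrary real costs in advance to the turns between half-edges at each vertex, and give cost $\infty$ to all other pairs. Tours are then Euler circuits. With probability $1-o(1)$, Theorem 2 finds a cheapest one, or shows that none exists, in quasi-polynomial time.

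We have made no attempt to reduce the constant $K$, and the value given by our proof is enormous. Theorem 4(a) shows that it cannot be less than 2. We do not know whether trees with $n^{O(\log n)}$ leaves suffice, or whether some method other than branching solves the randomly paired problem in polynomial time.
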